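# Testing Similar Means by the Method of Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that each of $m$ sources has an unknown distribution over $\{0,\dots,n\}$, and that each sample comes from a uniformly random source whose label we see. How many samples are needed to tell whether the means all lie within $\gamma n$ of one another, or the collection is $\epsilon$-far from this? Levi, Ron and Rubinfeld placed the answer between $m^{1-\tilde O(\sqrt{\epsilon/\gamma})}$ and $m^{1-\tilde\Omega(\epsilon^2)}$. We close this gap. For every $\epsilon$ outside a sequence of thresholds, the answer is $\Theta(m^{1-1/t})$, where $t$ is the number of moments needed to separate the two cases. For fixed $\gamma$ we show that $t=\Theta(1/\sqrt\epsilon)$, and for coins we find the thresholds in closed form. We also resolve the quantum version of the problem, whose query complexity is $\Theta(m^{1/2-1/(2^{t+1}-2)})$ for the same integer $t$.

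## 1 Introduction

Data is often pooled from many sources, such as clinics, sensors or production lines, and a basic question is whether these sources behave alike. Frequently the analyst cannot choose which source reports next. A sample of sublinear size then misses most sources and sees the rest only a few times. In this work we determine how much of such data is needed to check that the sources have similar means.

We use the formulation of Levi, Ron and Rubinfeld [7]. A *collection* consists of distributions $D_1,\dots,D_m$ over $\Sigma=\{0,\dots,n\}$. Let $\mu(D)=\mathbb E_{j\sim D}[j/n]$ be the normalized mean, and let $0<\gamma<1$. The collection has *$\gamma$-similar means* if all $\mu(D_i)$ lie in an interval of length $\gamma$. It is *$\epsilon$-far* if $\frac1m\sum_i\|D_i-D_i'\|_1>\epsilon$ for every collection $(D'_i)$ with $\gamma$-similar means. A tester must accept in the first case and reject in the second, each with probability at least $2/3$.

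A *sample* is a pair $(i,j)$ with $i$ uniform in $[m]$ and $j\sim D_i$. In the quantum version [2], the tester has purified access [3] to this distribution. That is, it is given a unitary $U$ with
$$U|0\rangle=\sum_{i,j}\sqrt{D_i(j)/m}\;|i,j\rangle|\phi_{ij}\rangle ,$$
where the $|\phi_{ij}\rangle$ are arbitrary unit vectors of arbitrary finite dimension. A *query* is one use of $U$ or $U^{-1}$, possibly controlled.

Estimating a single mean to accuracy $\epsilon$ takes about $1/\epsilon^2$ draws from one source, and about $m^{1-\epsilon^2}$ samples pass before any source appears that often. The following example shows that this can be wasteful.

**Example 1.** Let $n=1$, so the sources are coins. With $O(\sqrt m)$ samples we see many coins twice, which lets us estimate the variance of the biases. If the biases are $\gamma$-similar, this variance is at most $\gamma^2/4$.

Conversely, suppose the variance is at most $\gamma^2/4$, and write each bias as $\bar\mu+\gamma z/2$, where $\bar\mu$ is the average bias. Moving a coin to within $\gamma/2$ of $\bar\mu$ has $\ell_1$ cost $\gamma(|z|-1)_+\le\gamma z^2/4$, so the average cost is at most $\gamma/4$. Two flips per coin therefore suffice for any $\epsilon>\gamma/4$, although they say little about any one coin.

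Our main result is that tests of this kind are optimal. A *population* is a probability measure $P$ on the set of distributions over $\Sigma$. A collection defines the population with mass $1/m$ at each $D_i$. Let $d(D,I)$ be the $\ell_1$ distance from $D$ to the nearest distribution with mean in $I$, and set
$$\operatorname{dist}(P)=\min_I\int d(D,I)\,dP(D).$$
Here and below, $I$ ranges over the closed subintervals of $[0,1]$ of length $\gamma$. The task is to distinguish $\operatorname{dist}=0$ from $\operatorname{dist}>\epsilon$.

The *moments* of $P$ are $M_P(c)=\int\prod_jD(j)^{c_j}\,dP(D)$, for $c\in\mathbb Z_{\ge0}^{\Sigma}$. Two populations *agree to order $t$* if their moments coincide whenever $\sum_jc_j\le t$. Equivalently, $t$ draws from a random member have the same law under both. Define the thresholds
$$\epsilon_t=\sup\{\operatorname{dist}(Q):\ Q\text{ agrees to order }t\text{ with some }P\text{ having }\operatorname{dist}(P)=0\}.$$
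They are nonincreasing in $t$. Every population agrees to order 1 with a point mass, so $\epsilon_1$ is the largest possible distance. Finally, put
$$\kappa(t)=\frac{2^{t-1}-1}{2^t-1}=\frac12-\frac1{2^{t+1}-2}.$$

**Theorem 1.** *Fix $n,\gamma,\epsilon$ and an integer $t\ge2$.*

*(a) If $\epsilon>\epsilon_t$, then $\gamma$-similarity of means can be tested with $O(m^{1-1/t})$ samples, or with $O(m^{\kappa(t)})$ quantum queries.*

*(b) If $\epsilon<\epsilon_{t-1}$, then for all sufficiently large $m$, every tester needs more than $\frac t6m^{1-1/t}$ samples, and every quantum tester needs more than $\frac1{60}m^{\kappa(t)}$ queries.*

*In particular, for $\epsilon_t<\epsilon<\epsilon_{t-1}$ the two complexities are $\Theta(m^{1-1/t})$ and $\Theta(m^{\kappa(t)})$.*

When $\epsilon$ equals a threshold, the theorem only places the complexity between the orders on either side of it. For coins, the thresholds can be computed exactly.

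**Theorem 2.** *Let $n=1$. Then $\epsilon_1=1-\gamma$. If $\gamma\le1/2$, then for every even $t\ge2$,*
$$\epsilon_t=\epsilon_{t+1}=2\gamma\,\max_{u>0}\Big(\frac{\sinh u}{\cosh tu}\Big)^2 .$$
*If $\gamma>1/2$, the same holds for all sufficiently large even $t$.*

For $\gamma\le 1/2$, the first few regimes are as follows, with decimals rounded.

| Range of $\epsilon$ | Samples | Quantum queries |
|---|---|---|
| $\gamma/4<\epsilon<1-\gamma$ | $\Theta(m^{1/2})$ | $\Theta(m^{1/3})$ |
| $0.0566\gamma<\epsilon<\gamma/4$ | $\Theta(m^{3/4})$ | $\Theta(m^{7/15})$ |
| $0.0247\gamma<\epsilon<0.0566\gamma$ | $\Theta(m^{5/6})$ | $\Theta(m^{31/63})$ |

On larger domains, the cost of moving a mean depends on the whole distribution. Here we determine the required number of moments up to an absolute constant.

**Theorem 3.** *Let $n\ge1$ and $0<\epsilon\le(1-\gamma)/4$, and put*
$$\rho=\min\Big\{n,\frac1{\gamma+\epsilon}\Big\},\qquad \Lambda=\frac{\ln(2\rho)}{\operatorname{arsinh}\sqrt{\epsilon/\gamma}} .$$

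*(a) If $1\le t\le\Lambda/8$, then $\epsilon_t>\epsilon$.*

*(b) If $t\ge14\Lambda$ is even, then $\epsilon_t<\epsilon$. Moreover, $O(t\gamma^{-2}m^{1-1/t})$ samples suffice whenever $m\ge(C/\gamma)^{2t}$, and $(C/\gamma)^{2t}m^{\kappa(t)}$ quantum queries suffice. Here $C$ and the implied constant are absolute.*

**Corollary 1.** *Fix $\gamma$. For small $\epsilon$, every $n$, and sufficiently large $m$, the sample complexity is $m^{1-\Theta(\sqrt\epsilon)}$ and the quantum query complexity is $m^{1/2-2^{-\Theta(1/\sqrt\epsilon)}}$. The constants in the exponents depend only on $\gamma$. For $n=1$, as $\epsilon\to0$, the classical exponent is*
$$1-\frac{1+o(1)}{\lambda}\sqrt{\frac{\epsilon}{2\gamma}},\qquad\text{where }\lambda=\max_{v>0}\frac v{\cosh v}=0.6627\ldots$$

Our testers rest on the idea of Tian, Kong and Valiant [11]. A group of $t$ draws from one source gives unbiased estimates of $t$ moments of the population. A polynomial of degree $t$ then turns these moments into information much finer than the $1/\sqrt t$ resolution available for an individual. Their resolution is $1/t$. Our problem concerns only the ends of the support, where Chebyshev polynomials resolve distances of order $\gamma/t^2$.

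The lower bounds show that nothing beyond these moments is visible. Classically this is immediate until some source appears $t$ times. For quantum algorithms, which query all sources in superposition, it requires an additional argument. We show that the hidden distributions can be replaced by their posterior means given the recorded queries, at a cost of $O(1/\sqrt m)$ per query.

### 1.1 Related Work

Testing collections of distributions was introduced in [6], and the similar means problem in [7]. As a function of $m$, the bounds of [7] are $m^{1-\tilde O(\sqrt{\epsilon/\gamma})}$ from below and $m^{1-\tilde\Omega(\epsilon^2)}$ from above. Their lower bound already uses populations with matching moments built from Chebyshev polynomials, in the tradition of [9, 12]. Our classical lower bound follows that plan. What we add to it is the exactly extremal pair for coins, and the factor $\ln(2\rho)$ on larger domains.

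Tian, Kong and Valiant [11] learn a population of coins to earth mover's distance $O(1/t)$ from $t$ flips of each. Used as a black box, their theorem would give a tester for coins with $m^{1-\Omega(\epsilon)}$ samples. We keep their moment estimator, and replace the approximation of all Lipschitz functions by a one-sided bound on a single function.

Gao, Xu, Zheng and Li [2] introduced the quantum problem and left its dependence on $m$ open. For fixed $\epsilon$, they give an upper bound of $\tilde O(\sqrt m)$ and state a lower bound of $\Omega(m^{1/3})$. A lower bound with exponent $1/2-O((\epsilon/\gamma)^{1/3})$ is claimed in [10, §10.18.5]. Corollary 1 improves on both sides.

The exponent $\kappa(t)$ is that of *finding* a $t$-fold collision in a random function. The algorithm for that problem is due to Liu and Zhandry [8] and to Hosoyamada, Sasaki, Tani and Xagawa [5], and we use their schedule in Lemma 1. The matching search lower bound [8] counts collisions level by level in Zhandry's compressed oracle [13]. We borrow this counting, along with the form of the oracle for non-uniform product distributions from Hamoudi and Magniez [4]. Our problem is a decision problem whose inputs are mixtures of product distributions. Lemma 4 is the step that handles these mixtures.

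### 1.2 Organization of paper

Section 2.1 explains how to estimate moments, and Section 2.2 gives the testers. Section 2.3 relates moments to the distance from similarity. Section 2.4 gives the lower bounds, and Section 2.5 extends the results to other properties. Deferred proofs are in the appendices.

## 2 Testing a population of means

We first record the $\ell_1$ cost of changing a mean.

**Fact 1.** *Let $D$ have mean $\mu$. Changing the mean by $s$ costs at least $2s$. Lowering it by $s\le\mu$ costs at most $2s\min\{n,1/\mu\}$. Raising it by $s\le1-\mu$ costs at most $2s\min\{n,1/(1-\mu)\}$.*

The first claim holds because $j/n\in[0,1]$. For the second, move a fraction $s/\mu$ of the mass at each of $1,\dots,n$ to $0$. The total mass at these points is at most $\min\{1,n\mu\}$. The third claim is symmetric.

It follows that $d(D,I)$ is jointly continuous in $D$ and $I$. Hence $\operatorname{dist}$ is continuous on the space of populations, which is compact in the weak topology.

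### 2.1 Moment estimation

A *group* is a list of $t$ independent draws from $D_i$, for a uniformly random index $i$.

**Lemma 1.** *Let $r,t\ge1$. If $m\ge50re^t$, then $O(t\,r^{1/t}m^{1-1/t})$ samples yield, with probability at least $5/6$, $r$ groups whose indices are drawn without replacement. For every $m$, $O(rt\,m^{\kappa(t)})$ quantum queries yield $r$ independent groups.*

The proof is in Appendix A. In either case, the values of a $[0,1]$-valued statistic on different groups have nonpositive covariance, so their average has variance at most $1/(4r)$. By Chebyshev's inequality,
$$r=\lceil 3L/\eta^2\rceil\tag{1}$$
groups estimate the expectations of any $L$ such statistics to within $\eta$, simultaneously, with probability at least $11/12$.

### 2.2 Testing from moment estimates

Let $T_t$ be the Chebyshev polynomial of degree $t$. For even $t$ and $I=[x,x+\gamma]$, define
$$f_I(\mu)=\frac12+\frac12\,T_t\Big(\frac{2\mu-2x-\gamma}{\gamma}\Big).$$
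Since $T_t(\cosh 2u)=\cosh 2tu$, we have
$$0\le f_I\le1\ \text{ on }I,\qquad f_I(\mu)=\cosh^2 tu\ \text{ when }\mu\text{ is at distance }\gamma\sinh^2u>0\text{ from }I.\tag2$$

We give two testers. The first attains the exact threshold. The second has no dependence on $n$.

> **Algorithms 1 and 2: Testing with all moments / with moments of the mean**
>
> **Input:** $r$ groups $(j_1,\dots,j_t)$, and a tolerance $\eta$.
>
> - (Algorithm 1) Compute the empirical law of the groups on $\Sigma^t$. Accept if it is within $\eta$, in every coordinate, of the law of a group under some population $P$ with $\operatorname{dist}(P)=0$.
> - (Algorithm 2) For $0\le k\le t$, let $\beta_k$ be the average of $j_1\cdots j_k/n^k$ over the groups. Accept if, for some $I$, substituting $\beta_k$ for each power $\mu^k$ in $f_I(\mu)$ gives a value at most $3/2$.

*Proof of Theorem 1(a).* Consider the laws of a group under populations with $\operatorname{dist}=0$, and under populations with $\operatorname{dist}\ge\epsilon$. These two sets of laws are compact, and they are disjoint because $\epsilon>\epsilon_t$. They are therefore more than $2\eta$ apart in $\ell_\infty$, for some $\eta>0$ independent of $m$. Run Algorithm 1 with $L=(n+1)^t$ in (1). It errs with probability at most $1/6+1/12$, and Lemma 1 gives its cost. ∎

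### 2.3 Close moments imply nearly similar means

If the means under $P$ lie in $I$, then $\int f_I(\mu(D))\,dP\le1$. Outside $I$, the polynomial $f_I$ starts to grow rapidly at distance about $\gamma/t^2$. A population with nearly the same moments as $P$ thus has little mass much farther out. The next lemma converts this into a bound on the $\ell_1$ distance.

**Lemma 2.** *Under the hypotheses of Theorem 3(b), if $\int f_I(\mu(D))\,dQ\le2$ for some $I$, then $\operatorname{dist}(Q)<\epsilon$.*

The bound that (2) places on the mass of an outlier is attained.

**Lemma 3.** *For every $I=[x,x+\gamma]$, $t\ge1$ and $u>0$, there are probability measures $A,B$ on $\mathbb R$ with the same first $t$ moments, such that $A$ is supported on $I$, while $B$ has mass $1/\cosh^2tu$ at $x+\gamma+\gamma\sinh^2u$ and the rest of its mass in $I$.*

Appendices C and D prove these lemmas and derive Theorems 2 and 3.

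### 2.4 Matching moments imply indistinguishable collections

A *$P$-collection* is obtained by drawing $D_1,\dots,D_m$ independently from $P$. A *$P$-function* is a map $F:[N]\to[m]\times\Sigma$ whose values are independent samples from a single $P$-collection.

**Proposition 1.** *Let $t\ge2$, and let $P,Q$ agree to order $t-1$ and have all moments positive.*

*(a) For any algorithm using at most $\frac t6m^{1-1/t}$ samples, the acceptance probabilities on a $P$-collection and a $Q$-collection differ by at most $1/4$.*

*(b) For any $N$ and any algorithm making at most $\frac1{60}m^{\kappa(t)}$ quantum queries to $F$, the acceptance probabilities on a $P$-function and a $Q$-function differ by at most $1/4$.*

For (a), condition on the sequence of $s$ sampled indices. If no index appears $t$ times, the sampled values have the same law in both cases. Some index appears $t$ times with probability at most $\binom stm^{1-t}\le(e/6)^t<1/4$. Part (b) is proved in Appendix B.

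*Proof of Theorem 1(b).* Choose $P,Q$ agreeing to order $t-1$, such that the means under $P$ lie in some $I$ and $\operatorname{dist}(Q)>\epsilon$. Mix into both the same small mass at a distribution with full support and mean in $I$. This preserves these properties and makes all moments positive.

A $P$-collection has $\gamma$-similar means almost surely. By the law of large numbers and the continuity of $\operatorname{dist}$, a $Q$-collection is $\epsilon$-far with probability $1-o(1)$ as $m\to\infty$. A tester therefore distinguishes the two with advantage $1/3-o(1)$, and Proposition 1(a) gives the classical bound.

For the quantum bound, one query to $F$ implements a unitary $U_F$, or its inverse or controlled version, with
$$U_F|0\rangle=\frac1{\sqrt N}\sum_x|F(x)\rangle|x\rangle=\sum_{i,j}\sqrt{\hat p(i,j)}\;|i,j\rangle|\phi_{ij}\rangle .$$
Here $\hat p$ is the empirical law of the values of $F$. Fix $m$ and let $N\to\infty$, so that $\hat p(i,j)\to D_i(j)/m$ in probability. Compose $U_F$ with the plane rotation taking the state above to $\sum_{i,j}\sqrt{D_i(j)/m}\,|i,j\rangle|\phi_{ij}\rangle$. The result is a valid oracle for the collection, and its distance from $U_F$ in operator norm tends to $0$ in probability. For large $m$ and then large $N$, the tester run on $U_F$ thus has advantage greater than $1/4$. Now apply Proposition 1(b). ∎

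### 2.5 Extension: other properties of collections

Theorem 1 used little about means. The following version covers, for example, tolerant testing problems.

**Theorem 4.** *Fix $n$, and let $\mathcal Y,\mathcal N$ be disjoint nonempty closed sets of populations. There is a least $t\ge1$ such that no member of $\mathcal Y$ agrees to order $t$ with a member of $\mathcal N$. Collections in $\mathcal Y$ can be distinguished from collections in $\mathcal N$ with $O(m^{1-1/t})$ samples, or with $O(m^{\kappa(t)})$ quantum queries. Both bounds are tight if $t\ge2$ and an interior point of $\mathcal Y$ agrees to order $t-1$ with an interior point of $\mathcal N$.*

*Proof.* If there were agreeing pairs of every order, compactness would give a pair with all moments equal. By the Stone–Weierstrass theorem the two populations would coincide, which is impossible. The upper bounds follow as in Theorem 1(a). The lower bounds follow as in Theorem 1(b), after mixing into both interior points a small mass at the uniform distribution on $\Sigma$. ∎

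## A Proof of Lemma 1, collecting groups

**Classical case.** Let $\nu=et(50r/m)^{1/t}$, so that $\nu\le t$. Take $\mathrm{Poisson}(\nu m)$ samples, giving up if this number exceeds $12\nu m$. By Markov's inequality we give up with probability at most $1/12$.

Without this cap, the indices receive independent $\mathrm{Poisson}(\nu)$ numbers of samples. Each receives at least $t$ with probability at least
$$e^{-\nu}\nu^t/t!\ \ge\ \big(\nu/(et)\big)^t=50r/m .$$
The number of such indices is binomial with mean at least $50r$. By Chebyshev's inequality, it is below $r$ with probability at most $1/12$.

Choose $r$ of these indices at random and keep the first $t$ values of each. The counts are exchangeable over indices and independent of the values. This therefore produces $r$ groups with indices drawn without replacement.

**Quantum case.** We use exact amplitude amplification [1]: if $U|0\rangle$ has known squared norm $a>0$ in a given subspace, its normalized projection onto that subspace can be prepared with $O(1/\sqrt a)$ queries. For any known nonempty $S\subseteq[m]$, we can thus draw a uniform $i\in S$ together with a fresh $j\sim D_i$, using $O(\sqrt{m/|S|})$ queries.

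Let $s_k=\lceil m^{(2^{t-k}-1)/(2^t-1)}\rceil$, so that $s_0=m$ and $s_t=1$. Start with $S_0=[m]$. For $k=1,\dots,t$, form $S_k$ by drawing $s_k$ indices from $S_{k-1}$ without replacement, each with a fresh value. The single index in $S_t$ is uniform, and its $t$ values form a group. Up to a constant factor, stage $k$ costs
$$\sum_{l=0}^{s_k-1}\sqrt{\frac m{s_{k-1}-l}}\ \le\ 2s_k\sqrt{\frac m{s_{k-1}}}\ \le\ 4m^{\kappa(t)} .$$
Repeat the whole procedure $r$ times. ∎

## B Proof of Proposition 1(b), the quantum lower bound

Let $Y=[m]\times\Sigma$, regarded as an abelian group, and suppose the algorithm makes $q\le m^{\kappa(t)}/60$ queries. We may assume that it measures only at the end. After a Fourier transform on the answer register, a query acts as $|x,\chi\rangle\mapsto\chi(F(x))|x,\chi\rangle$, where $\chi$ is a character of $Y$. This includes inverse and controlled queries.

For a probability vector $p$ on $Y$, define in $\mathbb C^{Y\cup\{\perp\}}$
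$$|p\rangle=\sum_y\sqrt{p(y)}\,|y\rangle,\qquad |w_p\rangle=|{\perp}\rangle-|p\rangle,\qquad R_p=\mathrm{Id}-|w_p\rangle\langle w_p| .$$
Since $\|w_p\|^2=2$, the operator $R_p$ is a reflection. It exchanges $|{\perp}\rangle$ and $|p\rangle$.

**Step 1: the real process.** Write $\theta=(D_1,\dots,D_m)$ and $p_\theta(i,j)=D_i(j)/m$. For fixed $\theta$, the random function $F$ is simulated exactly by $N$ cells, each initially in the state $|p_\theta\rangle$. A query is then the diagonal operator $O$ that multiplies by $\chi(y)$ when cell $x$ holds $y$. We set $\chi(\perp)=1$.

Change basis by $R_{p_\theta}$ in every cell, which does not affect the algorithm's output. The cells now start at $|{\perp}\rangle$, and a query is $ROR$, where $R$ applies $R_{p_\theta}$ to cell $x$. We call a basis state $b\in(Y\cup\{\perp\})^N$ of the cells a *database*.

Regard the joint state as a vector-valued function of $\theta$, with the $L^2(P^m)$ norm. The acceptance probability of this *real process* is that of the algorithm on a $P$-function.

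**Step 2: the ideal process.** For a database $b$, let $c_i\in\mathbb Z_{\ge0}^\Sigma$ be the vector whose $j$th entry is the number of cells holding $(i,j)$. With $e_j$ the $j$th unit vector, define
$$g_b(\theta)=\prod_{i=1}^m\sqrt{\frac{\prod_jD_i(j)^{c_{i,j}}}{M_P(c_i)}},\qquad \bar D_i(j)=\frac{M_P(c_i+e_j)}{M_P(c_i)},\qquad p_b(i,j)=\frac{\bar D_i(j)}m .$$
The measure $\pi_b=g_b^2\cdot P^m$ is the posterior given the entries of $b$. Under $\pi_b$, the $D_i$ are independent and $\mathbb E D_i(j)=\bar D_i(j)$.

A *block* is the subspace obtained by fixing the queried position $x$, the contents $b'$ of all cells other than $x$, and a basis state of the algorithm's remaining registers. Each block is a copy of $\mathbb C^{Y\cup\{\perp\}}$. Let $\bar R^P$ be the unitary acting as $R_{p_{b'}}$ on each block.

The *ideal process* has no variable $\theta$, starts from the empty database, and answers each query with $\bar R^PO\bar R^P$. To compare it with the real process, define the isometry $J|b\rangle=g_b(\theta)|b\rangle$, which acts trivially on the algorithm's registers.

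**Lemma 4.** $\|RJ-J\bar R^P\|\le\sqrt{2/m}$.

*Proof.* Different blocks have orthogonal images, so it suffices to consider a vector $\psi$ in one block. Write $\bar p=p_{b'}$, and let $\bar D_i$ also refer to $b'$. On this block $J=g_{b'}(\theta)J_\theta$, where $J_\theta$ is diagonal with entry $1$ at $\perp$ and $\sqrt{p_\theta(y)/\bar p(y)}$ at $y$. In particular $J_\theta w_{\bar p}=w_{p_\theta}$. Therefore
$$R_{p_\theta}J_\theta\psi-J_\theta R_{\bar p}\psi=\big(\langle w_{\bar p}|\psi\rangle-\langle w_{p_\theta}|J_\theta\psi\rangle\big)\,w_{p_\theta}=\Big(\sum_{y\in Y}\psi_y\frac{p_\theta(y)-\bar p(y)}{\sqrt{\bar p(y)}}\Big)w_{p_\theta}.$$
The scalar on the right equals $m^{-1/2}\sum_i(Z_i-\mathbb EZ_i)$, where expectations are under $\pi_{b'}$ and
$$Z_i=\sum_jD_i(j)\frac{\psi_{(i,j)}}{\sqrt{\bar D_i(j)}} .$$
The $Z_i$ are independent. By Jensen's inequality,
$$\mathbb E|Z_i|^2\le\mathbb E\sum_jD_i(j)\frac{|\psi_{(i,j)}|^2}{\bar D_i(j)}=\sum_j|\psi_{(i,j)}|^2 .$$
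Using $\|w_{p_\theta}\|^2=2$, we conclude that
$$\|(RJ-J\bar R^P)\psi\|^2=\frac2m\sum_i\operatorname{Var}Z_i\le\frac2m\|\psi\|^2 .\qquad∎$$

The map $J$ takes the ideal initial state to the real one, and it commutes with $O$ and with the algorithm's operations. There are $2q$ reflections in all. By telescoping, the final real state is within $2q\sqrt{2/m}$ of the image under $J$ of the final ideal state. The trace distance of two pure states is at most their Euclidean distance. Hence the real and ideal acceptance probabilities differ by at most
$$2q\sqrt{2/m}.\tag3$$
The same holds with $Q$ in place of $P$.

**Step 3: few indices are recorded many times.** Let $H_k(b)$ be the number of indices $i$ that occur in at least $k$ cells of $b$, so that $H_0=m$. View $H_k$ as a diagonal operator. Let $h_k$ be the maximum of $\langle\psi|H_k|\psi\rangle$ over all states $\psi$ reached by the ideal $P$-process, including those in the middle of a query. For $k\ge1$ this expectation starts at $0$, and only the reflections can change it.

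On a block, $H_k=H_k(b')+\Pi$, where $\Pi$ projects onto the pairs $(i,j)$ such that $i$ occurs exactly $k-1$ times in $b'$. Each index has mass $1/m$ under $p_{b'}$. So, writing $w=w_{p_{b'}}$, we have $\|\Pi w\|^2\le H_{k-1}(b')/m$, and
$$\|R_{p_{b'}}\Pi R_{p_{b'}}-\Pi\|=\big\|[\,|w\rangle\langle w|,\Pi\,]\big\|\le2\|w\|\,\|\Pi w\|\le3\sqrt{H_{k-1}(b')/m}.$$
Every database $b$ in the block has $H_{k-1}(b)\ge H_{k-1}(b')$. Summing over blocks and applying Cauchy–Schwarz, one reflection changes the expectation of $H_k$ by at most $3\sqrt{h_{k-1}/m}$.

Put $\tau=6q/\sqrt m$. We have shown that $h_k\le\tau\sqrt{h_{k-1}}$, and induction gives $h_k\le\tau^{2-2^{1-k}}m^{2^{-k}}$. The assumption on $q$ says that $\tau\le\frac1{10}m^{-1/(2^{t+1}-2)}$. Hence
$$\tau\sqrt{h_{t-1}}\le\tau^{2-2^{1-t}}m^{2^{-t}}\le\frac1{10}.\tag4$$

**Step 4: the two ideal processes are close.** If $i$ occurs at most $t-2$ times in $b'$, then $\bar D_i$ involves only moments of order at most $t-1$. It is therefore the same for $P$ and $Q$. On a block, the two reflection vectors thus satisfy $\|w^P-w^Q\|^2\le2H_{t-1}(b')/m$. The two reflections then differ in norm by at most
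$$2\sqrt2\,\|w^P-w^Q\|\le4\sqrt{H_{t-1}(b')/m}.$$
It follows that $\|(\bar R^P-\bar R^Q)\psi\|\le4\sqrt{h_{t-1}/m}$ for every state $\psi$ of the ideal $P$-process. By telescoping and (4), the final states of the two ideal processes are within
$$8q\sqrt{h_{t-1}/m}=\tfrac43\,\tau\sqrt{h_{t-1}}\le\tfrac2{15}.$$

Adding (3) for each of $P$ and $Q$, the algorithm's advantage is at most $\frac2{15}+\frac{2\sqrt2}3\tau<\frac14$. ∎

## C Proof of Theorem 2, the thresholds for coins

*Proof of Lemma 3.* Map $I$ affinely onto $[-1,1]$, so that the outlier goes to $z_{-1}=\cosh2u$. Let $z_k=\cos(k\pi/t)$ for $0\le k\le t$. The divided difference weights $\omega_k=\prod_{l\ne k}(z_k-z_l)^{-1}$ on these $t+2$ points annihilate all polynomials of degree at most $t$. They are positive for odd $k$, including $k=-1$, and negative for even $k$.

Since they annihilate constants, their positive and negative parts have equal mass. Normalize these parts to get $B$ and $A$ respectively, which then have the same first $t$ moments.

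The polynomial $(1+T_t)/2$ equals $1$ on the support of $A$. On the support of $B$ it vanishes except at $z_{-1}$, where it equals $\cosh^2tu$. Equating its two integrals gives $B(\{z_{-1}\})=1/\cosh^2tu$. ∎

**Lower bound.** We prove this for every $n$, as it is needed again in Appendix D. Let $h=\gamma\sinh^2u$, and suppose $\gamma+2h\le1$. Apply Lemma 3 to the interval centered at $1/2$, and average each of $A,B$ with its reflection about $1/2$.

Identify each $\mu\in[0,1]$ with the distribution on $\{0,n\}$ that has mean $\mu$. This identification is affine, so we obtain populations $P,Q$ that agree to order $t$, with $\operatorname{dist}(P)=0$. If $t$ is even they agree to order $t+1$, since all odd moments about $1/2$ vanish.

The population $Q$ has two outliers, each of mass $1/(2\cosh^2tu)$, whose means are $\gamma+2h$ apart. Their distances to any $I$ sum to at least $2h$. By Fact 1,
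$$\operatorname{dist}(Q)\ge\frac{2\gamma\sinh^2u}{\cosh^2tu},\qquad\text{provided }\gamma\cosh2u\le1.\tag5$$

For $t\ge2$, the function $\sinh u/\cosh tu$ has logarithmic derivative $\coth u-t\tanh tu$. It therefore increases up to the unique root $u_t$ of
$$t\tanh u\,\tanh tu=1\tag6$$
and decreases afterwards. The roots $u_t$ decrease to $0$ as $t$ grows, and $\cosh2u_2=2$. So (5) may be used at $u=u_t$ for every $t\ge2$ if $\gamma\le1/2$, and for all large $t$ otherwise. For even $t$, this shows that $\epsilon_{t+1}$ is at least the value $E$ stated in the theorem.

**Upper bound.** Let $n=1$ and let $t$ be even. By Fact 1, $d(D,I)$ is twice the distance from $\mu(D)$ to $I$. So (2) gives $d(D,I)\le E\,f_I(\mu(D))$. If the means under $P$ lie in $I$, and $Q$ agrees with $P$ to order $t$, then
$$\operatorname{dist}(Q)\le E\int f_I\,dQ=E\int f_I\,dP\le E .$$
Hence $\epsilon_{t+1}\le\epsilon_t\le E$.

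For $\epsilon_1$, the average of $d(D,[0,\gamma])$ and $d(D,[1-\gamma,1])$ is $(\mu-\gamma)_++(1-\gamma-\mu)_+\le1-\gamma$. The population with equal masses at $\mu=0$ and $\mu=1$ has distance exactly $1-\gamma$. ∎

## D Proof of Theorem 3, general domains

Write $\sigma=\operatorname{arsinh}\sqrt{\epsilon/\gamma}$, and note that $\rho\ge1$. We repeatedly use the concavity of $\operatorname{arsinh}$ on $[0,\infty)$.

*Proof of Lemma 2.* Let $a=\epsilon/16$, and define $u_0$ by $\gamma\sinh^2u_0=a$. Then $u_0\ge\sigma/4$. Since $t\ge14\Lambda$,
$$\cosh^2tu_0\ge\tfrac14e^{2tu_0}\ge\tfrac14(2\rho)^7\ge32\rho .$$
In particular $tu_0\ge2$. The left side of (6) at $u_0$ is thus at least $t\tanh(2/t)\tanh2\ge2\tanh1\tanh2>1$, so $\sinh u/\cosh tu$ decreases for $u\ge u_0$.

Let $h$ denote the distance from $\mu$ to $I$. By (2) and this monotonicity,
$$32\rho\,h\le a\,f_I(\mu)\qquad\text{whenever }h>a.\tag7$$

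Reflecting $\Sigma$ if necessary, assume $I=[x,x+\gamma]$ with $x\le(1-\gamma)/2$. We move all means into the shifted interval $I'=I+a\subseteq[0,1]$. Fact 1 bounds the cost in the two cases where it is nonzero.

- If $\mu<x+a$, then $1-\mu\ge2/5$, so the cost is at most $5(a+h)\le10\max\{a,h\}$.
- If $\mu>x+\gamma+a$, then $h>a$ and $\mu\ge(\gamma+\epsilon)/16$, so the cost is at most $32\rho h$.

By (7) and $f_I\ge0$, we always have $d(D,I')\le10a+af_I(\mu(D))$. Integrating gives $\operatorname{dist}(Q)\le12a<\epsilon$. ∎

*Proof of Theorem 3(b).* If $Q$ agrees to order $t$ with a population whose means lie in $I$, then $\int f_I\,dQ\le1$. The proof of Lemma 2 thus gives $\epsilon_t\le12a<\epsilon$.

For the tester we use Algorithm 2. Each $\beta_k$ is an unbiased estimate of $\frac1m\sum_i\mu(D_i)^k$. The linear polynomial inside $T_t$ has coefficients of total absolute value at most $4/\gamma$. By the recurrence $T_{k+1}(z)=2zT_k(z)-T_{k-1}(z)$, the coefficients of $f_I$ have total absolute value at most $(9/\gamma)^t$.

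Take $\eta=\frac12(\gamma/9)^t$ and $L=t$ in (1). With probability at least $11/12$, the estimate of $\frac1m\sum_if_I(\mu(D_i))$ is then within $1/2$ of its true value for every $I$ at once. For a collection with $\gamma$-similar means, some true value is at most $1$. For an $\epsilon$-far collection, all of them exceed $2$ by Lemma 2. The algorithm is correct in both cases.

Since $r=\lceil12t(9/\gamma)^{2t}\rceil$, we have $r^{1/t}=O(\gamma^{-2})$, and Lemma 1 gives the stated costs. ∎

*Proof of Theorem 3(a).* First suppose $\ln(2\rho)\le5$. Choose $u$ with $\gamma\sinh^2u=2\epsilon$, so that $u\le\sqrt2\sigma$ and $tu\le1$. Since $\gamma\cosh 2u=\gamma+4\epsilon\le1$, inequality (5) gives $\epsilon_t\ge4\epsilon/\cosh^21>\epsilon$.

Now suppose $\ln(2\rho)>5$. Choose $u$ with $\gamma\sinh^2u=4\epsilon$, so that $u\le2\sigma$ and
$$\cosh^2tu\le e^{4t\sigma}\le\sqrt{2\rho}\le\rho/5 .$$
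Let $v=\lceil n(\gamma+4\epsilon)\rceil\le n$ and $V=v/n$. Then $\gamma+4\epsilon\le V\le5/\rho$.

Apply Lemma 3 to $[0,\gamma]$, and identify each $\mu\in[0,V]$ with the distribution on $\{0,v\}$ that has mean $\mu$. Let $P$ and $Q$ give weight $1/2$ to $A$ and $B$ respectively, and weight $1/2$ to the distribution concentrated at $0$. They agree to order $t$, and $\operatorname{dist}(P)=0$.

Consider the cost of moving the means of $Q$ into $[x,x+\gamma]$.

- If $x\ge2\epsilon$, the half of $Q$ concentrated at $0$ contributes at least $2\epsilon$.
- If $x<2\epsilon$, the mean $\gamma+4\epsilon$ of the outlier must fall by at least $2\epsilon$. Every distribution $D'$ has $\mu(D')\ge VD'(v)$, so the outlier's mass at $v$ must fall by at least $2\epsilon/V$. This has $\ell_1$ cost at least $4\epsilon/V$. The outlier has weight $1/(2\cosh^2tu)$, so it contributes at least $2\epsilon/(V\cosh^2tu)\ge2\epsilon$.

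Hence $\epsilon_t\ge\operatorname{dist}(Q)\ge2\epsilon$. ∎

*Proof of Corollary 1.* Since $1\le\rho\le1/\gamma$, we have $\Lambda=\Theta(1/\sqrt\epsilon)$ with constants depending only on $\gamma$. The first claim follows from Theorems 1 and 3.

For coins, $t\sinh(v/t)/\cosh v$ converges to $v/\cosh v$ uniformly in $v\ge0$ as $t\to\infty$. Theorem 2 therefore gives $\epsilon_t=(2\lambda^2+o(1))\gamma/t^2$. Both parts of Theorem 1 then apply with values of $t$ equal to $(1+o(1))\lambda\sqrt{2\gamma/\epsilon}$. ∎
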